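# The Price of Instability in Continuous Online Learning: Minimax Dynamic Regret in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Online Learning (COL) models losses that respond continuously to the learner's decisions. Cheng, Lee, Goldberg and Boots proved that sublinear dynamic regret in COL is equivalent to solving an equilibrium problem, and deduced a conditional hardness result. Their equivalence carries no rate. We supply the optimal one. Suppose the losses are $\alpha$-strongly convex with $\alpha>0$, and their gradients are $\beta$-Lipschitz in the learner's decision. For every $\beta>\alpha$, the minimax dynamic regret is bounded in dimension $d\le3$ and is $\Theta(N^{1-2/(d-1)})$ in dimension $d\ge4$. On a ball, our bounds agree up to absolute constants, except in a window of relative width $2^{-d}$ above $\beta=\alpha$. The lower bound is unconditional and covers randomized learners. We also treat merely convex losses, general moduli of continuity, and first-order feedback.

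## 1 INTRODUCTION

In online learning, a learner plays $x_n$ from a compact convex set $\mathcal X\subset\mathbb R^d$ and then receives a loss $l_n$. The *dynamic regret* compares each decision with the best one for its round:

$$\mathrm{Regret}^d_N=\sum_{n=1}^N\Big(l_n(x_n)-\min_{y\in\mathcal X}l_n(y)\Big).$$

An unrestricted opponent can force this quantity to grow linearly. Cheng et al. (2020) introduced COL to describe the many applications in which the loss changes only because the decision does. Their main theorem (Theorem 1 there) identifies sublinear dynamic regret with solving a variational inequality (VI), an equilibrium problem (EP), or a fixed-point problem. From this it derives PPAD-hardness.

That theorem does not say how fast the regret must grow. Nor do rates for equilibrium computation settle the matter, since a solver is judged by its best query and a learner pays for all of them. This paper determines the rate.

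### 1.1 Definition of the Problem

A COL problem is given by a bifunction $f$, fixed in advance and hidden from the learner. The loss in round $n$ is $l_n=f_{x_n}(\cdot)$. Following Cheng et al., we call $f$ *$(\alpha,\beta)$-regular*, for $\alpha,\beta\ge0$, if each $f_x$ is continuously differentiable and $\alpha$-strongly convex, and

$$\|\nabla f_x(y)-\nabla f_{x'}(y)\|\le\beta\|x-x'\|\qquad\text{for all }x,x',y\in\mathcal X.$$

Gradients are taken in $y$. We keep their standing assumption $\|\nabla f_x(x)\|\le G$. Unless stated otherwise, the norm is Euclidean and the feedback is *functional*: the learner sees all of $l_n$ after playing $x_n$.

### 1.2 Examples

In online imitation learning (Ross et al., 2011), $f_x(y)$ is the cost of policy $y$ on the states visited by policy $x$. In performative prediction (Perdomo et al., 2020), it is the risk of model $y$ on the data induced by deploying model $x$. In both cases, retraining is a contraction when $\beta<\alpha$ and can oscillate forever otherwise. We study the unstable regime $\beta>\alpha$.

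### 1.3 Main Results

Fix $\alpha,\beta$, a set $\mathcal X$ with nonempty interior, and a sufficiently large $G$. The minimax dynamic regret grows with $N$ as follows.

| | $d\le2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $\beta\le\alpha$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $\beta>\alpha>0$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(N^{1-2/(d-1)})$ |
| $\beta>\alpha=0$ | $\Theta(1)$ | $\Theta(\sqrt N)$ | $\Theta(N^{1-1/(d-1)})$ |

The first row comes from classical fixed-point estimates. The other two rows are our contribution. They follow from Theorem 1, a non-asymptotic bound whose constants do not depend on $d$. That theorem makes the equivalence of Cheng et al. quantitative and gives an unconditional counterpart of their hardness result. Theorem 2 extends the analysis to arbitrary moduli of continuity.

## 2 RELATED WORK

Cheng et al. (2020) obtain bounded regret for $\beta<\alpha$ and sublinear regret for $\beta=\alpha$. For $\beta>\alpha$ they mention grid search, without a rate. Mahrous and Di Pietro (2026) bound cumulative excess loss in a multi-agent model, also below the contraction threshold. Farina and Perdomo (2026) allow any sensitivity, but they stabilize a mixture against one fixed comparator, which corresponds to static regret.

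The closest work above the threshold is that of Anagnostides et al. (2026). They show that $\epsilon$-stability is PPAD-hard and needs $2^{\Omega(d)}$ queries already at $\beta/\alpha=1+O(\epsilon)$. We borrow their device of damping a hard vector field. The algorithms of Diakonikolas (2025) and Bravo et al. (2026) reach a residual proportional to the expansion, a guarantee that permits linear regret. None of these results gives a sublinear regret rate for $\beta>\alpha$.

In fixed dimension, an $\epsilon$-approximate Brouwer fixed point takes $\Theta(\epsilon^{1-d})$ deterministic queries (Hirsch et al., 1989; Chen and Deng, 2008). For squared-distance losses, searching and then committing gives regret $O(\epsilon^{1-d}+N\epsilon^2)$, which optimizes to $O(N^{(d-1)/(d+1)})$. In dimension three this is $\sqrt N$, whereas our bound is constant.

For randomized algorithms, Chen and Teng (2007) prove a lower bound of $(m/c^d)^{d-1}$ queries on a grid of side $m$. The exponent $d-1$ is thus known from query complexity, but the loss $c^d$ is too large for our purposes. Rubinstein (2016) gives an exponential Euclidean lower bound at constant accuracy. We prove the uniform version that we need directly.

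Several of our tools are adapted from earlier work. The learner uses bisection by topological degree (Kearfott, 1979; Chen and Deng, 2008), proximal regularization of weakly monotone problems (Lin et al., 2018), and averaged iteration (Mann, 1953). Its packing analysis resembles that of Lipschitz bandits (Kleinberg et al., 2008). The lower bound uses Aaronson's (2006) relational adversary, the hidden paths of Hirsch et al. and of Chen and Teng, and thick graph embeddings in the style of Kolmogorov–Barzdin (see Gromov and Guth, 2012).

## 3 PRELIMINARIES

**Notation.** The letters $c,C,C_0,\dots$ denote positive absolute constants, $[m]=\{1,\dots,m\}$, and $D_{\mathcal X}$ is the diameter of $\mathcal X$. Given a radius $R$, put

$$k=\max\{d-1,1\},\qquad \delta=\max\{\beta-\alpha,0\},\qquad \theta=\delta/\beta,\qquad H(s)=\min\{s^2/\alpha,\ Rs\}.$$

We read $\theta=0$ if $\delta=0$, and $H(s)=Rs$ if $\alpha=0$. Note that $H(as)\le a^2H(s)$ for $a\ge1$.

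**Gap function.** Let $\rho(x)=f_x(x)-\min_{y\in\mathcal X} f_x(y)$, so that $\mathrm{Regret}^d_N=\sum_{n\le N}\rho(x_n)$. The zeros of $\rho$ are the *equilibria*.

**Lemma 1.** *In any norm, suppose $D_{\mathcal X}\le2R$ and $\langle\nabla f_x(x),y-x\rangle\ge-s\|y-x\|$ for all $y\in\mathcal X$, where $s\ge0$. Then $\rho(x)\le2H(s)$.*

Indeed, strong convexity gives $\rho(x)\le\max_{0\le t\le2R}(st-\alpha t^2/2)$.

**Degree.** Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $\Phi:\overline\Omega\to\mathbb R^d$ be continuous with no zero on $\partial\Omega$. The Brouwer degree $\deg(\Phi,\Omega)$ is an integer with the following properties (Deimling, 1985, Chapter 1).

- It equals $1$ for the identity if $0\in\Omega$.
- It is invariant under homotopies with no zero on $\partial\Omega$.
- It adds over two disjoint open subsets that together contain all the zeros.
- If it is nonzero, then $\Phi$ has a zero in $\Omega$.

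## 4 RATES AND HARDNESS

Our main result bounds the regret from both sides.

**Theorem 1.** *Let $d\ge1$ and $\alpha,\beta\ge0$.*

*(a) If $\mathcal X$ is contained in a ball of radius $R$, there is a deterministic learner that, for every $(\alpha,\beta)$-regular $f$ and all $N$ simultaneously, has*

$$\mathrm{Regret}^d_N\le GR+C\beta R^2+CN\,H\big(\delta R\max\{1,\theta N\}^{-1/k}\big).$$

*(b) If $\mathcal X$ contains a ball of radius $R$ and $G\ge2D_{\mathcal X}\max\{\alpha,\beta\}$, then for every $N$ and every randomized learner there is an $(\alpha,\beta)$-regular $f$, whose losses have Hessian $\alpha I$, with*

$$\mathbb E[\mathrm{Regret}^d_N]\ge c\Big(GR+N\,H\big(\delta RN^{-1/k}\big)\Big).$$

The term $GR$ is the cost of the first decision, which is made without information. The table in Section 1.3 follows by applying (a) to a circumscribed ball and (b) to an inscribed one. When these balls coincide, we get more.

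**Corollary 1.** *Let $\mathcal X$ be a ball of radius $R$ and let $G\ge4R\max\{\alpha,\beta\}$. Suppose that $\beta\le\alpha$, or $\theta\ge2^{-d}$, or $d\le3$, or $N\le2^d$. Then, up to absolute constant factors, the minimax dynamic regret equals*

$$GR+\min\Big\{\frac{\delta^2R^2}{\alpha}N^{1-2/k},\ \ \delta R^2N^{1-1/k}\Big\},$$

*where the first entry is omitted if $\alpha=0$. In the remaining cases, the two bounds differ by a factor of at most $C\theta^{-2/k}$.*

Theorem 1 sharpens both halves of the theorem of Cheng et al.

*Equivalence.* For $d\ge3$, the proof of (b) shows that, with probability at least $1/2$, *each* of the $N$ decisions has gap at least $cH(\delta RN^{-1/k})$. So in the cases covered by Corollary 1, the best gap that an EP solver can guarantee among $N$ queries equals the best *average* regret, up to a constant factor and an additive $O(GR/N)$.

*Hardness.* Fix any $\beta>\alpha$. On the unit ball with $d\ge3$, the regret is at least $cNH(\delta)$ for every $N\le2^d$, whatever the learner's computing power. Hence a bound $\mathrm{poly}(d)\,N^{1-a}$, with $a\in(0,1]$ fixed, is attainable if and only if $\beta\le\alpha$. No complexity assumption is needed.

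We describe the two constructions next and defer the proofs to Appendix A.

### 4.1 Fixed-point Perspective

Assume $\delta>0$ and $d\ge2$. Projecting the center of the ball onto $\mathcal X$, we may assume that $0\in\mathcal X$ and $\|x\|\le R$ on $\mathcal X$. For an *anchor* $u\in\mathbb R^d$, define

$$S_u(x)=\arg\min_{y\in\mathcal X}\Big\{f_x(y)+\delta\|y-u\|^2+\frac\beta2\|y-x\|^2\Big\}.\tag{1}$$

We will see that $S_u$ is a contraction with ratio $q=2/(2+\theta)$. Let $J(u)$ be its fixed point, and put

$$r(u)=\|u-J(u)\|,\qquad E_u(x)=\frac{\|S_u(x)-x\|}{1-q}.$$

The learner can compute $S_u(x)$ and $E_u(x)$ once it has played $x$. It searches for a zero of $I-J$ with the following subroutine.

> **Settle$(u,x)$.** Repeatedly replace $x$ by $S_u(x)$ and play the new point, until $E_u(x)<\|x-u\|/10$. Then record $z_u=x$, the number $\hat r_u=\|u-z_u\|$, and the open ball $B_u$ of radius $\hat r_u/10$ about $u$.

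Let $U$ be the union of the balls recorded so far. Let $\Omega_0$ be the open ball of radius $2R$ about $0$, and let $Q_0=(-2R,2R)^d$. The learner plays $x_1=0$, calls Settle$(0,0)$, and then runs stages $j=0,1,\dots$

> **Stage $j$.**
> 1. Let $\Omega_j=\Omega_0\cap Q_j$. Let $\Pi_j$ be the hyperplane that halves $Q_j$ in coordinate $1+(j\bmod d)$. Put $K_j=\partial\Omega_j\cup(\overline{\Omega_j}\cap\Pi_j)$.
> 2. While $K_j\not\subset U$, choose $u'\in K_j\cap\partial U$ and a recorded anchor $u$ with $u'\in\overline{B_u}$, and call Settle$(u',z_u)$.
> 3. Let $Q_{j+1}$ be an open half of $Q_j$ with $\deg(I-J,\Omega_0\cap Q_{j+1})\ne0$.

The key is the choice $u'\in\partial U$. The learner only steps to the edge of the region it has already explored. The cost of each step is then controlled by the radius of the ball that the step rules out.

**Proposition 1.** *The learner is well defined and plays infinitely many rounds. Moreover:*

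1. *The rounds of Settle$(0,0)$ have total gap at most $C\beta R^2$.*
2. *Each later anchor $u$ takes at most $7/\theta$ rounds, each with gap at most $2H(4\delta r(u))$.*
3. *The later anchors satisfy $\sum_u r(u)^{d-1}\le(C_0R)^{d-1}$.*

This explains why dimension three is critical. For $\alpha>0$, an anchor costs about $r(u)^2$ and clears a $(d-1)$-dimensional area of about $r(u)^{d-1}$. The total area to be cleared is finite.

### 4.2 VI Perspective

For the lower bound, we hide the solutions of a VI in a small set.

**Proposition 2.** *There is an absolute constant $L\ge2$ with the following property. Let $d\ge3$, $N\ge1$ and $h=RN^{-1/k}$. There is a finitely supported random pair $(W,Z)$, with $W:\mathbb R^d\to\mathbb R^d$ and $Z\subset\mathbb R^d$, such that:*

1. *$\|W\|\le1$ and $\|W(x)-W(x')\|\le L\min\{1,\|x-x'\|/h\}$.*
2. *$W(x)=-x/\|x\|$ for $\|x\|\ge R/2$, and $\|W(x)\|\ge1/3$ for $x\notin Z$.*
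3. *Any randomized algorithm that evaluates $W$ at $N$ adaptively chosen points avoids $Z$ with probability at least $1/2$.*

For a suitable $\lambda\ge0$, the hard bifunction is

$$f_x(y)=\frac\alpha2\|y-x\|^2-\lambda\langle W(x),y\rangle.\tag{2}$$

### 4.3 Remark

Theorem 1 counts rounds and assumes exact feedback. We make no claim of polynomial running time. Also, when $d\ge4$, $0<\theta<2^{-d}$ and $N>2^d$, it gives the exponent of $N$ but not the exact dependence on $\theta$.

## 5 EXTENSIONS

The theorem of Cheng et al. assumes only continuity and allows any norm. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. We call $f$ *$(\alpha,\omega)$-regular* if the Lipschitz condition of Section 1.1 is replaced by

$$\|\nabla f_x(y)-\nabla f_{x'}(y)\|_*\le\omega(\|x-x'\|).$$

Such an $\omega$ exists whenever $\nabla f_x(y)$ is jointly continuous.

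**Theorem 2.** *In any norm, let $0\in\mathcal X\subset\{\|x\|\le R\}$. There is a deterministic learner that, for every $(\alpha,\omega)$-regular $f$ and all $N$, has*

$$\mathrm{Regret}^d_N\le GR+C\sum_{n=1}^NH\big(\omega(Rn^{-1/k})\big).$$

*If $\mathcal X$ is the Euclidean ball of radius $R$, $d\ge4$, and $G\ge\omega(2R)\ge4\alpha R$, then the minimax dynamic regret equals $GR+NH(\omega(RN^{-1/k}))$ up to absolute constant factors.*

For example, if $\alpha>0$ and $\omega$ is a large enough multiple of $t^\nu$ with $0<\nu\le1$, the rate is $\Theta(N^{1-2\nu/(d-1)})$.

For smooth losses, gradients are enough.

**Proposition 3.** *If each $f_x$ is also $\gamma$-smooth, then Theorem 1(a) holds under first-order feedback $\nabla l_n(x_n)$, with $\beta$ replaced by $\alpha+\beta+\gamma$.*

The losses in Theorem 1(b) are $\alpha$-smooth, so the last two rows of the table remain valid under this weaker feedback.

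## 6 CONCLUSION

We determined the minimax growth of dynamic regret for regular COL problems in every dimension. Strong convexity keeps the regret bounded in up to three dimensions, however strongly the losses react to the learner. In higher dimensions, any excess of $\beta$ over $\alpha$ forces polynomial regret. The exact dependence on $\theta$ just above the threshold remains open, as does the effect of noisy feedback in the unstable regime.

## A Complete Proofs of Section 4

### A.1 Proof of Proposition 1

#### A.1.1 The proximal map

The objective in (1) is $(2\beta+\delta)$-strongly convex. Changing $(x,u)$ to $(x',u')$ changes its gradient by at most $2\beta\|x-x'\|+2\delta\|u-u'\|$. Adding the two optimality conditions therefore gives

$$\|S_u(x)-S_{u'}(x')\|\le q\|x-x'\|+2(1-q)\|u-u'\|.$$

Here $1-q\ge\theta/3$ and $2\beta(1-q)\le\delta$. It follows that $J$ is $2$-Lipschitz, that $I-J$ and $r$ are $3$-Lipschitz, and that

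$$\|x-J(u)\|\le E_u(x),\qquad E_u(S_u(x))\le qE_u(x),\qquad E_{u'}(x)\le E_u(x)+2\|u-u'\|.\tag{3}$$

In particular, the test in Settle succeeds once $E_u(x)<r(u)/11$, because then $\|x-u\|\ge r(u)-E_u(x)>10E_u(x)$.

Let $y=S_u(x)$. Its optimality condition, regularity, and Lemma 1 give

$$\rho(y)\le2H\big(2\beta\|y-x\|+2\delta\|y-u\|\big).\tag{4}$$

Since $\|y-u\|\le E_u(x)+r(u)$, we obtain

$$\rho(y)\le2H\big(\delta(3E_u(x)+2r(u))\big).\tag{5}$$

#### A.1.2 The first anchor

Let $p=J(0)$ and $y=S_0(x)$. Adding the optimality conditions of $y$ and $p$ gives

$$\langle\nabla f_x(y)-\nabla f_p(p)+2\delta(y-p)+\beta(y-x),\,y-p\rangle\le0.$$

Regularity and $\alpha+2\delta\ge\beta$ imply

$$\|y-p\|^2-\|x-p\|\|y-p\|+\langle y-x,y-p\rangle\le0.$$

Bound the product by the mean of the squares and expand the inner product. This gives

$$\|y-x\|^2\le2\big(\|x-p\|^2-\|y-p\|^2\big).$$

The iterates $x_{n+1}=S_0(x_n)$ from $x_1=0$ thus satisfy

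$$\sum_n\|x_{n+1}-x_n\|^2\le2\|p\|^2\le2R^2.\tag{6}$$

If $p=0$, every iterate is $0$. The call then never ends, and (4) shows that all its gaps vanish.

Otherwise $r(0)=\|p\|>0$. By (3), (6) and $q^T\le3/(T\theta)$,

$$E_0(x_{T+1})\le\frac{9\sqrt2\,r(0)}{T\theta^2}.$$

So the call lasts at most $T=\lceil141/\theta^2\rceil$ rounds. If $\theta\le1/2$, then $\alpha\ge\beta/2$, and (4) and (6) bound the total gap by $64\beta R^2+32\theta^2\beta R^2T$. If $\theta>1/2$, then $T\le564$, and (4) bounds each gap by $12\beta R^2$. This proves part 1.

#### A.1.3 Later anchors

Let $u$ be a recorded anchor. By (3), $\|z_u-J(u)\|<\hat r_u/10$. Hence $r(u)\le1.1\hat r_u$, and

$$\|(u'-J(u'))-(u-z_u)\|\le0.4\,\hat r_u\qquad\text{for all }u'\in\overline{B_u}.\tag{7}$$

Consider the call Settle$(u',z_u)$. By (7), $r(u')\ge0.6\hat r_u>0$. By (3), $E_{u'}(z_u)\le0.3\hat r_u\le r(u')/2$. After $\lceil6/\theta\rceil\le7/\theta$ steps, this error is at most $e^{-2}r(u')/2<r(u')/11$, so the call has ended. Inequality (5) bounds each gap by $2H(4\delta r(u'))$. This proves part 2.

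#### A.1.4 The learner is well defined

We show by induction that $\deg(I-J,\Omega_j)\ne0$, and that $\partial\Omega_j\subset U$ at the start of each stage $j\ge1$. Since $\|J\|\le R$, the homotopy $I-tJ$ gives $\deg(I-J,\Omega_0)=1$.

The set $K_j$ is connected, because $\Omega_j$ is a bounded open convex set in dimension at least two. It meets $U$: for $j=0$ it contains the origin, and for $j\ge1$ it contains $\partial\Omega_j$. So if $K_j\not\subset U$, then $K_j$ meets $\partial U$, and step 2 can proceed.

Suppose step 2 ends. By (7), $I-J$ has no zero on $K_j$, and $K_j$ contains the boundaries of both halves of $\Omega_j$. By additivity, one half has nonzero degree. The learner can identify such a half from the known map

$$\Psi(u')=\sum_u\max\{0,\ \hat r_u/10-\|u'-u\|\}\,(u-z_u).$$

Indeed, (7) gives $\langle\Psi,I-J\rangle>0$ on $U$. The straight homotopy shows that $\Psi$ and $I-J$ have the same degree on each half. This completes the induction.

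Let $D_j$ be the diameter of $\Omega_j$. Since $\Omega_j$ contains a zero of $r$,

$$r\le3D_j\ \text{ on }\overline{\Omega_j},\qquad D_j\le4R\min\{1,\sqrt d\,2^{-\lfloor j/d\rfloor}\}.\tag{8}$$

If only finitely many rounds were played, infinitely many stages would use the same $U$. By (7), $r$ is bounded away from zero on that set. This contradicts (8) and $\partial\Omega_j\subset U$.

#### A.1.5 Packing

If $u'$ is chosen after $u$, then $u'\notin B_u$. Thus $r(u)\le11\|u-u'\|$, and so $r(u')\le14\|u-u'\|$. The open balls of radius $r(u)/25$ about the anchors are therefore pairwise disjoint.

Each later anchor lies on $\partial\Omega_0$ or on the section $\overline{\Omega_j}\cap\Pi_j$ of its own stage. On $\partial\Omega_0$ we have $R\le r\le3R$. Comparing $d$-dimensional volumes gives $\sum r(u)^d\le(53R)^d$ for these anchors, and hence $\sum r(u)^k\le53^dR^k$.

For the anchors on the $j$th section, compare $k$-dimensional volumes inside $\Pi_j$. By (8), their disjoint discs lie in a disc of radius $28D_j/25$, so $\sum r(u)^k\le(28D_j)^k$. Moreover,

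$$\sum_j\Big(\frac{D_j}{4R}\Big)^k\le\sum_j\frac{D_j}{4R}\le2d^{3/2}.$$

The total is at most $(53^d+2d^{3/2}112^k)R^k\le(C_0R)^k$, because $d=k+1\le2^k$. ∎

### A.2 Proof of Proposition 2

#### A.2.1 Highlight

We first construct a routing problem with one unused terminal that is hard to find. We then draw the routes as curves whose separation is independent of $d$. Finally, we wrap a unit vector field around the curves. The field can vanish only at the loose end. Throughout, $k=d-1\ge2$.

#### A.2.2 A routing problem

Fix $m\ge2$. Put $M=m^k$, $\Lambda=4km$ and $o=(1,\dots,1)\in[m]^k$. A *wire* is a triple $(a,b,\nu)\in[m]^k\times[m]^k\times[\Lambda]$ with $b\ne o$. It uses the *resources* $\mathrm{out}(a)$ and $\mathrm{in}(b)$, and $k$ further resources called *tracks*:

$$(i,\nu,\ell_i),\qquad \ell_i=\{(b_1,\dots,b_{i-1},\xi,a_{i+1},\dots,a_k):\xi\in[m]\},\qquad i\in[k].$$

A *state* $\sigma$ is a set of $M-1$ wires, no two of which share a resource. In a state, every $\mathrm{in}(b)$ with $b\ne o$ is used, and exactly one $\mathrm{out}(t)$ is unused. We write $t=t(\sigma)$. States exist: take the wires $(a,a,\nu)$ for $a\ne o$, with $\nu\in[m]$ congruent to $\sum_i a_i$ modulo $m$.

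A *query* names a resource and returns the wire that uses it, if there is one.

**Lemma 2.** *There is a distribution on states under which any algorithm with $T$ queries asks for $\mathrm{out}(t(\sigma))$ with probability at most $4T/M$.*

*Proof.* Call a state $\sigma'$ a neighbor of $\sigma$ if it arises by replacing one wire $(a,b,\nu)$ with a wire $(t(\sigma),b,\nu')$. This relation is symmetric. Each wire of $\sigma$ is the removed wire for at most $\Lambda$ neighbors.

There are $(M-1)\Lambda$ candidates $(b,\nu')$. The new wire shares its $i$th track with an old wire $(\tilde a,\tilde b,\tilde\nu)$ only if

$$\nu'=\tilde\nu,\qquad \tilde a_j=t_j\ \text{ for }j>i,\qquad b_j=\tilde b_j\ \text{ for }j<i.$$

At most $m^i$ old wires satisfy the middle condition, and each excludes at most $m^{k-i+1}$ candidates. Since $M\ge4$, every state has at least $(M-1)\Lambda-kMm\ge M\Lambda/2$ neighbors.

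Draw $(\sigma,\sigma')$ uniformly among ordered pairs of neighbors, and use the law of $\sigma$. We may fix the algorithm's random seed. The run on $\sigma$ returns at most $T$ wires. Given $\sigma$, the removed wire is among them with probability at most $2T/M$. By symmetry, the run on $\sigma'$ returns the added wire with probability at most $2T/M$.

If neither event occurs, the two runs coincide. They then never query $\mathrm{out}(t(\sigma))$, whose answer on $\sigma'$ is the added wire. ∎

#### A.2.3 A layered graph

Associate a line of the grid $[m]^k\times[m]$ with each resource. Both $\mathrm{out}(a)$ and $\mathrm{in}(a)$ get the column $\{a\}\times[m]$. The track $(i,\nu,\ell)$ gets $\ell\times\{\lceil\nu/(4k)\rceil\}$.

Create one vertex for each resource and each point of its line. Each grid point then carries $2+4k^2$ vertices. Join distinct vertices at equal or adjacent grid points by directed edges in both directions.

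A state makes the following edges *active*.

- For each wire $(a,b,\nu)$, a path starts at the bottom of $\mathrm{out}(a)$ and climbs to height $\lceil\nu/(4k)\rceil$. It visits the wire's tracks in order, moving along the $i$th from $a_i$ to $b_i$. It then enters $\mathrm{in}(b)$ and descends to the bottom.
- The whole column $\mathrm{in}(o)$ is traversed downward.
- For each $a$, one edge leads from the bottom of $\mathrm{in}(a)$ to the bottom of $\mathrm{out}(a)$.

Call the top of $\mathrm{in}(o)$ the *source* and the bottom of $\mathrm{out}(t)$ the *sink*. Each of these has exactly one active edge. Every other vertex has either no active edge, or one incoming and one outgoing. A query to a vertex's resource determines its active edges.

Give a vertex at $(a,j)$ the *level* $2j$ and the *base point* $a/\sqrt k\in\mathbb R^k$. Subdivide each edge from $(a,j)$ to $(a',j')$ by a vertex of level $2\max\{j,j'\}-1$, which inherits the base point and the resource of the tail. The properties of the previous paragraph persist. Every edge now joins consecutive levels in $[2m]$, and the base points of its ends are at most $1$ apart.

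A ball of radius $10$ contains at most $44^k$ points of $\mathbb Z^k/\sqrt k$. To see this, surround the points by disjoint cubes of diameter $1$, and use the bound $(2\pi e/k)^{k/2}$ on the volume of the unit ball. Each level has only polynomially many (in $k$) vertices and edges per base point. So there is an absolute constant $A\ge2$ such that:

$(\ast)$ On each level, the vertices with base points in a given ball of radius $10$, together with their edges, number at most $A^k$.

#### A.2.4 Separating the edges

All choices in this step are independent of the state. Put

$$\zeta=\frac1{8A},\qquad\kappa=\frac1{8A^2},\qquad\varepsilon=\frac{\zeta\kappa}{16}.$$

For each vertex $v$ in turn, choose a center $p_v$ within distance $1$ of its base point, and at least $4\zeta$ from the earlier centers on its level. This is possible because, by $(\ast)$, the forbidden fraction of the unit ball is at most $A^k(4\zeta)^k<1$.

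The *ports* of $v$ are $p_v\pm\zeta\mathbf e_1$. Distinct ports on a level are at least $2\zeta$ apart. Downward edges use the $+$ port at both ends, and upward edges use the $-$ port.

For an edge $e$, let $\varphi_e(0)$ and $\varphi_e(1)$ be its lower and upper ports. They are at most $3$ apart. We will choose $\varphi_e(1/2)$ within distance $1$ of $\varphi_e(0)$ and interpolate linearly. Each of the two pieces has length at most $4$, and $\varphi_e$ stays within $4.25$ of the base point of the lower vertex.

**Lemma 3.** *The midpoints can be chosen so that $\|\varphi_e(\tau)-\varphi_{e'}(\tau)\|>2\varepsilon$ for all $\tau\in[0,1]$, whenever $e$ and $e'$ join the same levels and share no port.*

*Proof.* Treat the edges in turn. By $(\ast)$, at most $A^k$ earlier edges $e'$ can come this close to $e$. Fix one of them and $i\in\{0,1\}$. Put

$$D=\varphi_e(i)-\varphi_{e'}(i),\qquad Y=\varphi_e(1/2)-\varphi_{e'}(1/2).$$

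Then $\|D\|\ge2\zeta$ and $\|Y-D\|\le8$. A violation on this half means that $\|(1-s)D+sY\|\le2\varepsilon\le\zeta$ for some $s\in[0,1]$. This forces $s\ge\zeta/8$, so $Y$ lies within $2\varepsilon/s\le\kappa$ of the line $\mathbb RD$.

Thus $\varphi_e(1/2)$ need only avoid $2A^k$ cylinders of radius $\kappa$. Let $\mathrm{vol}_k$ be the volume of the unit ball of $\mathbb R^k$. An inscribed double cone gives $\mathrm{vol}_k\ge2\,\mathrm{vol}_{k-1}/k$, so each cylinder covers at most a fraction $k\kappa^{k-1}$ of the ball. Since $k\ge2$,

$$2A^kk\kappa^{k-1}\le(4A^2\kappa)^{k-1}<1.\qquad∎$$

Two active edges between the same levels never share a port, since both would then enter, or both would leave, the same vertex. So Lemma 3 applies to them.

#### A.2.5 The vector field

Write $x=(w,z)\in\mathbb R^k\times\mathbb R$ and $w=(w_1,w')$. Define

$$P(w)=\Big(-\sin(\pi\|w\|)\frac{w}{\|w\|},\ -\cos(\pi\|w\|)\Big)\qquad\text{for }0<\|w\|\le1,$$

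with $P(0)=-\mathbf e_d$, and $P(w)=\mathbf e_d$ for $\|w\|\ge1$. This is a $\pi$-Lipschitz map into the unit sphere. Put $P_+(w)=P(w/\varepsilon)$ and $P_-(w)=P_+(-w_1,w')$.

Let $V=\mathbf e_d$ except on the following three kinds of region.

*Edges.* For an active edge $e$ between levels $j$ and $j+1$, and $\tau\in[0,1]$, set

$$V(w,2j+1+\tau)=P_\pm(w-\varphi_e(\tau))\qquad\text{when }\|w-\varphi_e(\tau)\|\le\varepsilon.$$

The sign is that of the ports of $e$. These tubes are disjoint by Lemma 3.

*Vertices.* A vertex $v$ on level $j$ owns the cylinder $\|w-p_v\|\le\zeta+\varepsilon$, $z=2j+\tau$, $\tau\in[0,1]$. These cylinders are disjoint. Regard the source as having an extra active edge that enters from above. Measuring $w$ from $p_v$, define $V$ in the cylinder as follows.

- If $v$ has one active edge above and one below, they have the same sign. Set $V=P_\pm(w\mp\zeta\mathbf e_1)$.
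- If $v$ has two active edges below, they have opposite signs. Set $V=P_+(|w_1|-\zeta+\tau(\zeta+\varepsilon),\,w')$. This matches both tubes at $\tau=0$. It equals $\mathbf e_d$ at $\tau=1$ and on the side of the cylinder.
- If $v$ has two active edges above, use the same formula with $1-\tau$ in place of $\tau$.
- If $v$ is the sink, interpolate linearly in $\tau$ between the tube pattern on one face and $\mathbf e_d$ on the other. Call this cylinder $Z_0$.

*Funnel.* Translate horizontally so that the $+$ port of the source is $w=0$. For $z\ge z_0:=4m+1$, set

$$V(w,z)=P\Big(\frac{w}{\varepsilon+8(z-z_0)}\Big).$$

The pieces agree on their common boundaries, and each formula is $O(1/\varepsilon)$-Lipschitz. So $V$ is Lipschitz with an absolute constant. Also $\|V\|\le1$, with equality outside $Z_0$.

We claim that

$$\langle V(x),x\rangle\le10m\qquad\text{whenever }\|x\|\le20m.\tag{9}$$

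The tubes and cylinders have $\|w\|\le m+5$ and $2\le z\le z_0$, so they lie in the ball of radius $10m$. Elsewhere below the funnel, $\langle V,x\rangle=z\le5m$. For $z\ge z_0$, the horizontal part of $V$ points inward, so $\langle V,x\rangle\le zV_d$. This proves (9) for $z\le10m$. For $z>10m$, the funnel has radius at least $40m\ge2\|w\|$, and hence $V_d\le0$.

Let $\chi(x)$ be $0$ for $\|x\|\le15m$, be $1$ for $\|x\|\ge20m$, and be affine in $\|x\|$ in between. Put

$$W_0(x)=(1-\chi(x))V(x)-\chi(x)\frac{x}{\|x\|}.$$

In the intermediate shell, (9) gives $\langle V,x/\|x\|\rangle\le2/3$. Therefore $\|W_0\|^2\ge1-\frac{10}3\chi(1-\chi)\ge\frac16$ there. The map $W_0$ is again Lipschitz with an absolute constant.

Finally, take

$$m=\lceil A(8N)^{1/k}\rceil,\qquad W(x)=W_0(40mx/R),\qquad Z=\frac{R}{40m}Z_0.$$

Parts 1 and 2 follow, because $m\le4AN^{1/k}$.

For part 3, consider evaluating $V(w,z)$ with $2j\le z<2j+2$. It suffices to query the resources of the level-$j$ vertices whose base points lie within $10$ of $w$. By $(\ast)$, this takes at most $A^k$ queries. The values for $z<2$ and $z>z_0$ need none. If $(w,z)\in Z_0$, one of the queries is $\mathrm{out}(t)$. By Lemma 2, $N$ evaluations of $W$ hit $Z$ with probability at most $4NA^k/m^k\le1/2$. ∎

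### A.3 Proof of Theorem 1

**Part (a).** If $d=1$, regard $\mathcal X$ as a subset of $\mathbb R^2$. The first round costs at most $GR$ by convexity.

If $\beta=0$, play a minimizer of $l_1$ forever. If $0<\beta\le\alpha$, iterate $S_0$ forever. This map is continuous, so it has a fixed point $p$. The derivations of (4) and (6) remain valid with $\delta=0$, and they bound the remaining regret by $16\beta R^2$.

Now let $\delta>0$ and use Proposition 1. Put $s_n=r(u)$ if round $n$ belongs to a later anchor $u$, and $s_n=0$ otherwise. Then

$$\mathrm{Regret}^d_N\le GR+C\beta R^2+2\sum_{n\le N}H(4\delta s_n),\qquad s_n\le3R,\qquad\sum_ns_n^k\le\frac{7(C_0R)^k}{\theta}.$$

If $k=1$, then $\sum_n H(4\delta s_n)\le4\delta R\sum_ns_n\le28C_0\beta R^2$.

If $k\ge2$, let $\bar s=(N^{-1}\sum_{n\le N}s_n^k)^{1/k}$. The two bounds on $s_n$ give $\bar s\le CR\max\{1,\theta N\}^{-1/k}$. The power mean inequality gives $\sum_{n\le N} s_n\le N\bar s$ and $\sum_{n\le N} s_n^2\le N\bar s^2$. Hence $\sum_{n\le N}H(4\delta s_n)\le NH(4\delta\bar s)$, which proves (a).

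**Part (b).** Center the inscribed ball at $0$. It suffices to prove each of the two terms separately.

Take $f_x(y)=\frac\alpha2\|y\|^2\pm\frac G2y_1$ with a uniformly random sign. This bifunction is admissible because $\alpha D_{\mathcal X}\le G/2$. The first decision has nonnegative expected loss, while the minimum is at most $\alpha R^2/2-GR/2\le-GR/4$. This gives the term $GR$. For $d\le2$ it completes the proof, since $NH(\delta R/N)\le\delta R^2\le GR$.

For $d\ge3$, use (2) with $\lambda=\delta h/L$. The gradient $\alpha(y-x)-\lambda W(x)$ is $(\alpha+\delta)$-Lipschitz in $x$. We may assume $\delta>0$, so that $\alpha+\delta=\beta$. Also $\|\nabla f_x(x)\|\le\lambda\le G$. The feedback in round $n$ is determined by $x_n$ and $W(x_n)$.

Let $x\in\mathcal X\setminus Z$ and $v=W(x)/\|W(x)\|$. Then $x+tv\in\mathcal X$ for $0\le t\le R/2$. If $\|x\|\le R/2$, this point lies in the inscribed ball. Otherwise it lies on the segment from $x$ to $0$. Taking $t=\min\{\lambda/(3\alpha),R/2\}$ gives

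$$\rho(x)\ge\frac{\lambda t}3-\frac{\alpha t^2}2\ge\frac{\lambda t}6\ge\frac{H(\lambda)}{18}.\tag{10}$$

By Proposition 2, with probability at least $1/2$ this holds in all $N$ rounds. The expected regret, averaged over $W$, is at least $NH(\delta h)/(36L^2)$. Some fixed $W$ attains at least this average. ∎

### A.4 Proof of Corollary 1

We have $\beta R^2\le GR$, so the case $\delta=0$ is immediate. For $\delta>0$, the arguments of $H$ in (a) and (b) differ by the factor $\min\{N,1/\theta\}^{1/k}$. This is at most $\theta^{-1/k}$. It is also at most $4$ if $\theta\ge2^{-d}$ or $N\le2^d$.

It remains to treat $d\le3$ and $\theta<1/2$. Then $\alpha\ge\beta/2$, and the last term in (a) is at most $C\delta^2R^2/(\alpha\theta)\le C\beta R^2$. ∎

## B Complete Proofs of Section 5

### B.1 Proof of Theorem 2

**The learner.** Call an $(\alpha,\omega)$-regular bifunction *consistent* if it agrees with all the losses observed so far. The consistent bifunctions form a convex set that contains $f$. Call a point *plausible* if it is an equilibrium of one of them. The set of plausible points can only shrink over time.

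Let $\pi$ be the Euclidean projection onto $\mathcal X$. For a consistent $g$, define

$$\Phi_g(u)=u-\pi\big(\pi(u)-\nabla g_{\pi(u)}(\pi(u))\big).$$

This map is continuous, and its zeros are the equilibria of $g$. Suppose the boundary of a box contains no plausible point. Convex combinations of consistent bifunctions then give admissible homotopies, so all the maps $\Phi_g$ have the same degree on that box. The learner therefore knows this degree.

Use coordinates from an Auerbach basis, so that $\max_i|u_i|\le\|u\|\le\sum_i|u_i|$. The box $Q_0=(-2R,2R)^d$ contains $\mathcal X$, so it has degree $1$. The learner plays $x_1=0$. In stage $j$ it holds a box $Q_j$ of nonzero degree with no plausible boundary point, and proceeds as follows.

1. Play a plausible point of $Q_j$. One exists because $f$ has an equilibrium there. Call this the *opening move*.
2. Let $\Pi_j$ halve $Q_j$ in coordinate $1+(j\bmod d)$. Play plausible points of $\overline{Q_j}\cap\Pi_j$ for as long as any exist.
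3. Pass to a half of $Q_j$ with nonzero degree. One exists by additivity.

**The upper bound.** For $n\ge2$, let $t_n=\min_{i<n}\|x_n-x_i\|$, and let $i$ attain the minimum. The point $x_n$ is an equilibrium of some $g$ that was consistent when $x_n$ was chosen. Both $\nabla g_{x_n}(x_n)$ and $\nabla f_{x_n}(x_n)$ lie within $\omega(t_n)$ of $\nabla l_i(x_n)$. Lemma 1 gives

$$\rho(x_n)\le2H(2\omega(t_n)).$$

Fix $t>0$ and count the rounds with $t_n\ge t$. Their decisions are pairwise at least $t$ apart. The diameter $D_j$ of $\overline{Q_j}\cap\mathcal X$ is at most $\min\{2R,\ 4dR\,2^{-\lfloor j/d\rfloor}\}$. Hence $\sum_j(D_j/2R)^k\le4d^2$.

Charge to stage $j$ its moves in step 2 and the opening move of stage $j+1$. All of these have $t_n\le D_j$, because of the opening move of stage $j$. So none is counted if $t>D_j$. If $t\le D_j$, volume comparison in $\Pi_j$ bounds their number by

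$$1+(1+2D_j/t)^k\le(4D_j/t)^k.$$

The opening move of stage $0$ has $t_n\le R$. The total count is thus at most $(R/t)^k+4d^2(8R/t)^k\le(CR/t)^k$. In other words, the $n$th largest of the numbers $t_2,t_3,\dots$ is at most $CRn^{-1/k}$. Concavity gives $\omega(at)\le a\omega(t)$ for $a\ge1$, and the upper bound follows.

For $d\ge4$, the same inequality gives

$$\sum_{n\le N}H\big(\omega(Rn^{-1/k})\big)\le H\big(\omega(RN^{-1/k})\big)\sum_{n\le N}(N/n)^{2/3}\le3NH\big(\omega(RN^{-1/k})\big).$$

**The lower bound.** The term $GR$ follows as in Section A.3, since $G\ge4\alpha R$.

For the other term, use (2) with $\lambda=\omega(h)/(2L)\le G$. For $t\le2R$, concavity gives both $\omega(t)\ge2\alpha t$ and $\omega(t)\ge\omega(h)\min\{1,t/h\}$. Therefore

$$\alpha t+\lambda L\min\{1,t/h\}\le\omega(t),$$

and the bifunction is $(\alpha,\omega)$-regular. Proposition 2 and (10) give expected regret at least $NH(\lambda)/36\ge cNH(\omega(h))$. ∎

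### B.2 Proof of Proposition 3

Define

$$\tilde f_x(y)=\langle\nabla f_x(x),y-x\rangle+\frac\alpha2\|y-x\|^2.$$

First-order feedback for $f$ determines functional feedback for $\tilde f$. The map $x\mapsto\nabla f_x(x)$ is $(\beta+\gamma)$-Lipschitz, so $\tilde f$ is $(\alpha,\alpha+\beta+\gamma)$-regular, with the same $G$.

Strong convexity gives $\tilde f_x(y)\le f_x(y)-f_x(x)$, and $\tilde f_x(x)=0$. Hence the gap of $\tilde f$ dominates that of $f$. Applying Theorem 1(a) to $\tilde f$ finishes the proof. ∎
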